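# The Quantum Query Complexity of Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum access to stochastic gradients improves the known rates for finding stationary points in moderate dimension and gives no advantage in very high dimension. The optimal complexity between these extremes has been open. We determine it, up to logarithmic factors, in every dimension $d\ge C\log^2(1/\epsilon)$. Finding an $\epsilon$-stationary point takes $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ queries under mean-squared smoothness, $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-4}\})$ queries under bounded variance alone, and $\tilde\Theta(n+\sqrt{\min\{n,d\}}\,\epsilon^{-2})$ queries for an average of $n$ smooth functions. The algorithm follows differentially private optimization in capping the step length, so that gradient differences have small, known sensitivity. The lower bounds use a hard function that fits a chain of length $M$ into polylogarithmic dimension by reusing its coordinates.

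## 1 Introduction

Training a nonconvex model is commonly formalized as finding a point with $\|\nabla F(x)\|\le\epsilon$ from noisy gradients. Classically this takes $O(\epsilon^{-4})$ queries when the noise has bounded variance (Ghadimi and Lan, 2013). It takes $O(\epsilon^{-3})$ when the noisy gradients are also Lipschitz in mean square (Fang et al., 2018). Both rates are optimal in high dimension (Arjevani et al., 2023), even for quantum algorithms (Zhang and Li, 2023).

Sidford and Zhang (2023) showed that quantum algorithms achieve better exponents at the price of a factor $\sqrt d$, and they asked for the optimal complexity. There are two obstacles. Existing variance-reduced methods do not make full use of quantum mean estimation. Existing hard instances need dimension polynomial in $1/\epsilon$, so they do not capture the regime in which a speedup occurs.

We address the first obstacle with an idea from the private algorithm DP-SRM of Wang, Jayaraman, Evans and Gu (2019). The error of a private mean is proportional to $\sqrt d$ times its sensitivity. DP-SRM therefore releases gradient differences recursively and caps each step, which makes their sensitivity small and known in advance. Quantum mean estimation has the same error law, and we show that applying this idea at every dyadic time scale is optimal. We address the second obstacle with a new recursive construction.

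**Contributions.**

- We give an algorithm that uses $\tilde O(\sqrt d\,\epsilon^{-2})$ queries under mean-squared smoothness. The best earlier bound that we know of is $\tilde O(\sqrt d\,\epsilon^{-7/3})$.
- We prove a lower bound that matches in all problem parameters, up to logarithmic factors, once the dimension is polylogarithmic. It also shows that the bounded-variance algorithm of Sidford and Zhang is optimal for $d\le\epsilon^{-2}$. This answers their question in both of their nonconvex settings.
- We determine the quantum complexity of nonconvex finite sums, with a lower bound that holds even when every component is smooth.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis vectors, and $[m]=\{1,\dots,m\}$. The symbols $O,\Omega,\Theta$ hide absolute constants. A tilde also hides polylogarithmic factors in the problem parameters and the inverse failure probability.

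## 2 Related Work

Recursive gradient estimators were developed in SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019). SPIDER already normalizes its steps, and Wang et al. (2019) used such a step rule to control sensitivity. Nested reference points are due to Zhou et al. (2018). Binary trees of gradient differences were used for privacy by Asi et al. (2021) and Arora et al. (2023), and the latter is the closest relative of our algorithm. Given these ingredients our upper bound is short. Most of the new work is in the lower bound.

**Table 1.** Quantum queries needed to find an $\epsilon$-stationary point. Logarithmic factors and other parameters are omitted. Our lower bounds assume at least polylogarithmic dimension.

| Setting | Earlier quantum upper bounds | This paper (upper and lower bound) |
|---|---|---|
| Mean-squared smooth | $\sqrt d\,\epsilon^{-5/2}$ (Sidford and Zhang, 2023); $\sqrt d\,\epsilon^{-7/3}$ (Liu et al., 2024) | $\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\}$ |
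| Bounded variance | $\sqrt d\,\epsilon^{-3}$ (Sidford and Zhang, 2023) | $\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-4}\}$ |
| Finite sum | $n+((nd)^{1/3}+\sqrt d)\epsilon^{-2}$ (Zhang et al., 2024) | $n+\sqrt{\min\{n,d\}}\,\epsilon^{-2}$ |

The algorithms in Table 1 build on the mean estimator of Cornelissen et al. (2022). Related work treats convex objectives (Marsden et al., 2025), heavy-tailed noise (Luo et al., 2026) and simulation optimization in fixed dimension (Cao et al., 2026).

The lower bounds of Carmon et al. (2020), Arjevani et al. (2023) and Zhang and Li (2023) use a chain of hidden orthogonal directions, so their dimension is at least the length of the chain. Long hidden paths in few dimensions are familiar from local search and fixed-point computation (Aaronson, 2006; Rubinstein, 2016). Bubeck and Mikulincer (2020) study stationary points in low dimension with exact oracles. We need a path whose smoothness, depth per link and noise level are all independent of its length.

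Our quantum analysis combines two known techniques. One is the hybrid argument (Bennett et al., 1997), in the form used for optimization by Garg et al. (2021). The other is the recording method (Zhandry, 2019; Hamoudi and Magniez, 2021). Hiding each coordinate of a mean in its own search problem is a standard device in lower bounds for mean estimation (Cornelissen et al., 2022; Luo et al., 2026).

## 3 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ have $L$-Lipschitz gradient and satisfy $F(0)-\inf F\le\Delta$.

**Definition 3.1.** A point $x$ is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

**Definition 3.2.** Let $\omega$ be a seed with a known distribution, and let $\bar L\in[L,\infty]$. A map $g$ is a $(\sigma,\bar L)$-stochastic gradient of $F$ if, for all $x\ne x'$,
$$
\mathbb E g(x,\omega)=\nabla F(x),\qquad \mathbb E\|g(x,\omega)-\nabla F(x)\|^2\le\sigma^2,
$$
$$
\mathbb E\|g(x,\omega)-g(x',\omega)\|^2\le\bar L^2\|x-x'\|^2 .
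$$

The mean-squared smooth setting is $\bar L=L$, and the bounded-variance setting is $\bar L=\infty$. In the finite-sum setting $F=\frac1n\sum_i f_i$, each $f_i$ has $L$-Lipschitz gradient, $g(x,i)=\nabla f_i(x)$, and no variance bound is assumed.

**Definition 3.3.** A query is one application, possibly controlled, of the unitary
$$
|x,\omega,z\rangle\mapsto|x,\omega,z\oplus g(x,\omega)\rangle .
$$

As usual, our upper bounds ignore rounding. Our lower bounds hold for every finite set of representable points and every fixed encoding of the answers. For bounded variance, Sidford and Zhang use a weaker oracle that prepares a superposition over gradients. One query above simulates it, so our lower bound covers that model. By Markov's inequality it also covers guarantees stated in expectation.

**Lemma 3.4** (Cornelissen et al., 2022; Minsker, 2015). Suppose a unitary prepares a random vector $X\in\mathbb R^d$ with $\mathbb E\|X-\mathbb EX\|^2\le s^2$. There is a procedure $\mathrm{Mean}(X,s,a,\delta)$ whose output is within distance $a$ of $\mathbb EX$ with probability at least $1-\delta$. It uses the unitary and its inverse
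$$
\tilde O\big(1+\min\{\sqrt d\,s/a,\ s^2/a^2\}\big)
$$
times.

The first term in the minimum is the quantum estimator, as stated in Lemma 1 of Sidford and Zhang (2023). The second is the classical geometric median of means.

**Remark 3.5** (*Comparison with the Gaussian mechanism*). With $n$ queries the quantum estimator has error about $\sqrt d\,s/n$. This is also the error of a private mean of $n$ vectors of norm $s$ at a constant privacy budget. The two resources compose differently: privacy losses add in squares, whereas queries add linearly. This is why we replace the single recursion of DP-SRM by recursions at all scales.

## 4 Algorithm

> **Algorithm 1: Quantum dyadic recursive descent**
>
> **Input:** $L,\bar L,\Delta,\sigma,\epsilon,\delta$.
>
> 1. Set $H=\lceil\log_2(8L\Delta/\epsilon^2)\rceil$, $T=2^H$, $\eta=\epsilon/(2L)$, $a=\epsilon/(4(H+1))$ and $x_0=0$.
> 2. Compute $v_0=\mathrm{Mean}(g(x_0,\omega),\sigma,a,\delta/T)$.
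> 3. For $t=0,\dots,T-1$:
>    - If $t\ge1$, let $2^j$ be the largest power of two dividing $t$. Set $t'=t-2^j$ and $s_j=\min\{2^j\eta\bar L,2\sigma\}$, and compute
>    $$v_t=v_{t'}+\mathrm{Mean}\big(g(x_t,\omega)-g(x_{t'},\omega),\,s_j,\,a,\,\delta/T\big).$$
>    - If $\|v_t\|\le3\epsilon/4$, return $x_t$.
>    - Otherwise set $x_{t+1}=x_t-\eta v_t/\|v_t\|$.
> 4. If no point has been returned, return $x_0$.

Every step has length $\eta$, whatever errors were made earlier. The scale $s_j$ of each gradient difference is therefore known before it is estimated. Passing from $t$ to $t'$ deletes one nonzero binary digit, so $v_t$ is a sum of at most $H+1$ estimates. For this reason the estimates need not be unbiased.

## 5 Main Theoretical Results

Define
$$
\Lambda=\min\Big\{\bar L,\frac{L\sigma}{\epsilon}\Big\},\qquad
Q^*=\Big(\frac{\Lambda\Delta}{\epsilon^2}+\frac\sigma\epsilon\Big)\min\Big\{\sqrt d,\frac\sigma\epsilon\Big\}.
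$$
Throughout this section, $C$ is a sufficiently large absolute constant.

**Theorem 5.1.** Suppose $\sigma\ge\epsilon$ and $L\Delta\ge\epsilon^2$. Algorithm 1 makes $\tilde O(Q^*)$ queries and returns an $\epsilon$-stationary point with probability at least $1-\delta$.

The next theorem shows that this cannot be improved.

**Theorem 5.2.** Suppose $\sigma\ge\epsilon$, $L\Delta\ge C\epsilon^2$ and $d\ge C\Gamma^2$, where $\Gamma=\log(L\Delta\sigma/\epsilon^3)$. Consider a quantum algorithm that returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance with parameters $(d,L,\bar L,\Delta,\sigma)$. It needs $\Omega(Q^*)$ queries if $\sigma^2\ge C\Gamma\epsilon^2$, and $\Omega(Q^*/\Gamma)$ queries otherwise.

**Corollary 5.3.** Let $L=\Delta=\sigma=1$, let $\epsilon$ be sufficiently small, and let $d\ge 9C\log^2(1/\epsilon)$. The quantum query complexity is $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ under mean-squared smoothness. It is $\tilde\Theta(\min\{\sqrt d\,\epsilon^{-3},\epsilon^{-4}\})$ under bounded variance.

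**Theorem 5.4.** Suppose $L\Delta\ge C\epsilon^2$. For finite sums,
$$
\tilde O\Big(n+\sqrt{\min\{n,d\}}\,\frac{L\Delta}{\epsilon^2}\Big)
$$
queries suffice to find an $\epsilon$-stationary point with probability at least $2/3$. If $d\ge C\log^2(nL\Delta/\epsilon^2)$, this is optimal up to logarithmic factors.

**Remark 5.5** (*Comparison with existing methods*). Under mean-squared smoothness, the earlier quantum bounds beat the classical rate $\epsilon^{-3}$ for $d\ll\epsilon^{-1}$ and $d\ll\epsilon^{-4/3}$, respectively. Algorithm 1 does so for all $d\ll\epsilon^{-2}$, and Theorem 5.2 shows that no algorithm extends this range. For finite sums, no speedup over the classical rate $n+\sqrt n\,\epsilon^{-2}$ is possible beyond logarithmic factors once $d\ge n$ and the dimension condition holds.

## 6 Proof Outline of the Main Results

Complete proofs are in the appendices.

### 6.1 Upper Bound

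Take $\bar L=L$ for simplicity. A gradient difference spanning $2^j$ steps has scale about $2^j\epsilon$, so it costs $\tilde O(2^j\sqrt d)$ queries. There are about $T/2^j$ such differences. Each scale therefore costs $\tilde O(T\sqrt d)$, and there are $\log_2T$ scales.

### 6.2 Lower Bound

Suppose $h_1$ and $h_2$ are independent hard functions of the same variable $x$. We add a short register $y$ with a random key and form a function $h(x,y)$ with the following behavior.

- When $y$ is far from the key, $h$ behaves like $h_1$ plus a constant and a public function of $y$.
- When $h_1(x)$ becomes small, an extra term pulls $y$ toward the key.
- When $y$ is near the key, $h$ equals $h_2$.

An algorithm must solve $h_1$ to find the key and must then solve $h_2$. The difficulty and the depth both double, while the dimension grows only additively.

We interpolate between $h_1$ and $h_2$ over a distance larger than the square root of their depth, which keeps the Hessian bounded. We also keep a gap between their heights, which prevents stationary points in the interpolation region. After $J$ doublings there are $2^J$ elementary problems to solve in order. Each asks for the mean of a noisy vector in dimension $m\approx\min\{d,\sigma^2/\epsilon^2\}$ and costs $\Omega(\sqrt m\,\sigma/\epsilon)$ queries.

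## 7 Conclusions

We determined the quantum query complexity of stochastic and finite-sum nonconvex optimization, up to logarithmic factors, in all dimensions above a squared logarithm. The optimal algorithm measures its gradient estimates at every step and controls their sensitivity as a private algorithm would. The exact logarithmic factors and the complexity in smaller dimension remain open.

## Appendix A: Proof of Main Results

Write $N=L\Delta/\epsilon^2$ and $S=\sigma/\epsilon$.

### A.1 Proof of Theorem 5.1

**Sensitivity.** We always have $\|x_t-x_{t'}\|\le2^j\eta$. By Definition 3.2, the variance of $g(x_t,\omega)-g(x_{t'},\omega)$ is at most $s_j^2$. All calls to Mean therefore succeed with probability at least $1-\delta$. On this event,
$$
\|v_t-\nabla F(x_t)\|\le(H+1)a=\epsilon/4\quad\text{for all }t.
$$

**Accuracy.** A point returned in line 3 is then $\epsilon$-stationary. If the algorithm takes a step, then
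$$
\langle\nabla F(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\epsilon/4>\epsilon/2 .
$$
Hence
$$
F(x_{t+1})<F(x_t)-\frac{\eta\epsilon}2+\frac{L\eta^2}2=F(x_t)-\frac{\epsilon^2}{8L}.
$$
Taking $T$ steps would decrease $F$ by more than $\Delta$, so the algorithm returns in line 3.

**Query complexity.** Put $\mu=\min\{\sqrt d,S\}\ge1$. Computing $v_0$ costs $\tilde O(S\mu)$. A gradient difference is prepared with two queries. Since $s_j\le2\sigma$, a call at scale $j$ costs $\tilde O(1+\mu s_j/\epsilon)$.

We have $s_j\le2^js_0\le2^{j+1}\epsilon\Lambda/L$ and $\Lambda\ge L$, so this cost is $\tilde O(2^j\mu\Lambda/L)$. There are at most $T/2^{j+1}$ calls at scale $j$, and $T\le16N$. Summing over the $H$ scales gives $\tilde O(Q^*)$. ∎

### A.2 Proof of Theorem 5.2

We use the following proposition, proved in Appendix B.

**Proposition A.1.** There are absolute constants $C_0,C_1\ge1$ with the following property. Let $M=2^J\ge2$, let $m,K,k$ be positive integers, and put $b=\lceil m\sqrt K/240\rceil$. Assume
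$$
m\ge k\ge C_1\log(Mb).
$$
There is a random family of $C^2$ functions $\hat h(\cdot\,;\omega)$ on $\mathbb R^{m+2Jk}$, indexed by a uniform seed $\omega\in[m]\times[K]$, such that $h=\mathbb E_\omega\hat h$ satisfies the following.

(a) Always, $h\ge0$, $h(0)\le C_0M$ and $\|\nabla^2h\|\le2$.

(b) Always and at every point,
$$
\mathbb E_\omega\|\nabla\hat h-\nabla h\|^2\le C_0^2mK,\qquad \mathbb E_\omega\|\nabla^2\hat h\|^2\le C_0^2mK .
$$
If $K=1$, then $\|\nabla^2\hat h\|\le C_0\sqrt m$ for every $\omega$.

(c) A quantum algorithm making at most $Mb$ queries to the values and gradients of $\hat h$ outputs a point with $\|\nabla h\|\le1/50$ with probability at most $1/4$.

Parts (a) and (c) also hold for the exact oracle $\hat h=h$, with $b$ replaced by $1$ throughout.

For $\rho>0$, set
$$
F(x)=50\epsilon\rho\,h(x/\rho),\qquad g(x,\omega)=50\epsilon\,\nabla\hat h(x/\rho;\omega), \tag{1}
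$$
where $F$ ignores any surplus coordinates. This function is $(100\epsilon/\rho)$-smooth, and its gap is at most $50\epsilon\rho C_0M$. Its $\epsilon$-stationary points correspond to the points in (c).

Take $k=\lceil2C_1\Gamma\rceil$. Below we always have $M\le N$ and $b\le S^2$. Thus $k\ge C_1\log(Mb)$, and $2Jk\le d/2$ when $C$ is large.

**Case 1: $S^2\ge C\Gamma$.** Put
$$
n_*=\lfloor(S/(50C_0))^2\rfloor,\qquad m=\min\{\lfloor d/2\rfloor,n_*\},\qquad K=\lfloor n_*/m\rfloor .
$$
Then $m\ge\max\{k,30\}$ and $n_*/2\le mK\le n_*$. In particular, $m\sqrt K=\Theta(S\min\{\sqrt d,S\})$.

Choose $\rho=100\sigma/\Lambda$. The smoothness of $F$ is at most $\epsilon\Lambda/\sigma\le L$. By (b), the variance is at most $\sigma^2$. Integrating the Hessian along a segment bounds the mean-squared smoothness constant by $\sigma/\rho\le\bar L$. The gap is at most $\Delta$ whenever
$$
M\le M_*:=\frac{\Lambda\Delta}{5000C_0\sigma\epsilon}.
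$$
If $M_*\ge2$, let $M$ be the largest such power of two. Part (c) gives the lower bound
$$
Mb=\Omega\Big(\frac{\Lambda\Delta}{\epsilon^2}\min\{\sqrt d,S\}\Big).
$$
If $M_*<2$, then $\Lambda\Delta/\epsilon^2=O(S)$. In either case it remains only to prove the bound $\Omega(S\min\{\sqrt d,S\})$.

Take $w$ and $\hat w$ from (6) below. On the first $m$ coordinates, use
$$
F(x)=\tfrac L2\|x\|^2-2\epsilon\langle w,x\rangle,\qquad g(x,\omega)=Lx-2\epsilon\hat w(\omega).
$$
The gap is $2\epsilon^2/L\le\Delta$, the variance is at most $4\epsilon^2mK\le\sigma^2$, and both smoothness constants equal $L$. An $\epsilon$-stationary point satisfies $\|Lx/(2\epsilon)-w\|\le1/2$. By Lemma B.4, finding one with probability $2/3$ takes more than $m\sqrt K/240$ queries.

**Case 2: $S^2<C\Gamma$.** Use the exact oracle with $m=k$, $\rho=100\epsilon/L$ and $M=\Theta(N)$. This gives the lower bound $\Omega(N)$, while $Q^*\le2NS^2=O(N\Gamma)$. ∎

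Corollary 5.3 follows by substituting $\bar L=1$ and $\bar L=\infty$.

### A.3 Proof of Theorem 5.4

**Upper bound.** Run Algorithm 1 with $\bar L=L$ and $\sigma=\infty$. Compute $v_0$ exactly, and compute any other mean exactly whenever that is cheaper. Since $\min\{n,s^2/a^2\}\le\sqrt n\,s/a$, a call at scale $j$ costs $\tilde O(2^j\sqrt{\min\{n,d\}})$. The rest of Section A.1 is unchanged.

**The term $n$.** Let $a_1,\dots,a_n$ be bits whose sum is $\lfloor n/2\rfloor+\iota$, where $\iota\in\{0,1\}$. Set
$$
f_i(x)=\tfrac L2\|x\|^2-3\epsilon(na_i-\lfloor n/2\rfloor)\langle e_1,x\rangle .
$$
Then $\nabla F(x)=Lx-3\epsilon\iota e_1$, and the gap is at most $9\epsilon^2/(2L)\le\Delta$. An $\epsilon$-stationary point determines $\iota$, which takes $\Omega(n)$ queries by Lemma C.3.

**The second term.** Put $k=\lceil C_1\log(nN)\rceil$. If $n<k$, take $n$ copies of the exact instance from Case 2. This gives $\Omega(N)$, which is within a factor $\sqrt k$ of the claim.

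Otherwise use (1) with
$$
K=1,\qquad m=\min\{\lfloor d/2\rfloor,n\},\qquad \rho=100C_0\epsilon\sqrt m/L .
$$
Each of the $m$ scaled sample functions is $(L/2)$-smooth. Repeat each one $\lfloor n/m\rfloor$ times, multiply them by $n/(m\lfloor n/m\rfloor)\le2$, and let the remaining components be zero. This gives $n$ components that are $L$-smooth and have average $F$. A query to them is simulated by a query to $\hat h$.

The gap condition allows $M\le N/(5000C_0^2\sqrt m)$. If this quantity is at least $2$, part (c) gives $\Omega(Mm)=\Omega(N\sqrt m)$. Otherwise $N\sqrt m=O(n)$, and the previous bound suffices. ∎

## Appendix B: Proof of Proposition A.1

### B.1 Construction

Let $\phi$ be the step function of Lemma C.1, and let $\theta_0$ be a large absolute constant. Define
$$
\theta_l=2^{l/32}\theta_0,\qquad
p_l=\begin{cases}\theta_l^{15},&l\text{ even},\\ p_{l-1},&l\text{ odd},\end{cases}\qquad
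r_0=20p_0,\qquad r_l=\theta_l^9\quad(l\ge1).
$$
For $l\ge1$ these satisfy $\theta_l^{15}/2\le p_{l-1}\le p_l\le\theta_l^{15}$. Set $D_0=4r_0$ and
$$
B_l=\begin{cases}2p_l+D_{l-1},&l\text{ odd},\\ 2p_l,&l\text{ even},\end{cases}\qquad D_l=D_{l-1}+B_l+3r_l .
$$
The quantity $2^{-\lceil l/2\rceil}D_l$ increases by at most $5\theta_0^{15}2^{-l/32}$ at step $l$. Hence $D_l=O(2^{l/2}\theta_0^{15})$, and for large $\theta_0$,
$$
D_l\le\theta_l^{16}. \tag{2}
$$

A function of level $l$ has registers $x^{(0)}\in\mathbb R^m$ and $x^{(1)},\dots,x^{(l)}\in\mathbb R^k$. It is determined by an ordered list of independent *keys*. A key of level $0$ is uniform in $\{\pm m^{-1/2}\}^m$, and a key of higher level is uniform in $\{\pm k^{-1/2}\}^k$. A point *hits* a key $w$ of level $i$ if
$$
\|x^{(i)}/r_i-w\|\le1/2 .
$$

**Level 0.** Write $\chi(u)=\sqrt{1+\|u\|^2}$. For a single key $w$, let
$$
h(x)=r_0\,\ell_w(x/r_0),\qquad
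\ell_w(u)=\chi(u)-\frac{2\langle w,u\rangle}{\chi(u)}=\frac{\|u-w\|^2}{\chi(u)}. \tag{3}
$$

**Level $l\ge1$.** Take functions $h_1,h_2$ of level $l-1$. They are independent if $l$ is odd and identical if $l$ is even. Take a fresh key $w$ of level $l$. Write $x$ for the old registers, $y$ for the new register, and $r=r_l$. Define
$$
\alpha(y)=\phi(4\|y/r-w\|),\qquad \psi(x)=\phi(h_1(x)/p_{l-1}),
$$
$$
q(y)=r+\sqrt{r^2+\|y\|^2},\qquad q_w(y)=\|y-rw\|,
$$
and
$$
A=h_1+B_l+(1-\psi)q+\psi q_w,\qquad h=(1-\alpha)A+\alpha h_2 . \tag{4}
$$
For odd $l$, the key list consists of the keys of $h_1$, then $w$, then the keys of $h_2$. For even $l$, it consists of the keys of $h_1$ followed by $w$. Odd levels double the chain, and even levels deepen its final well.

The function $h$ is $C^2$, because $\alpha=1$ near the singularity of $q_w$. We will use two elementary facts: $0\le q-q_w\le3r$ everywhere, and $q\le3r$ on the support of $\alpha$.

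### B.2 Geometry

Let $\gamma_0=1/30$ and $\gamma_l=\gamma_{l-1}-3/\theta_l$. For large $\theta_0$, every $\gamma_l$ is at least $1/40$.

**Lemma B.1.** For a sufficiently large absolute constant $\theta_0$, every function $h$ of level $l$ has the following properties.

1. We have $h\ge0$ and $U_l-D_l\le h\le U_l$, where $U_l$ is a function that does not depend on the keys and $U_l(0)\le D_l$.
2. At every point that does not hit the last key, $h\ge2p_l$.
3. We have $\|\nabla h\|\le\theta_l^8$ and $\|\nabla^2h\|\le1+O(\sum_{i=1}^l\theta_i^{-1})\le2$.
4. At every point with $\|\nabla h\|<\gamma_l$, we have $h\le p_0/2+\theta_l^8\le p_l$.

*Proof.* We use induction on $l$. No implicit constant in this proof depends on $\theta_0,l,m$ or $k$.

**Base case.** Part 1 holds with $U_0(x)=r_0(\chi(x/r_0)+2)$. The first two derivatives of $\chi$ and of $u\mapsto\langle w,u\rangle/\chi(u)$ are bounded by absolute constants, which gives part 3.

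Put $\varrho=\|u-w\|$, so that $1\le\chi(u)\le2+\varrho$. If $\varrho>1/2$, then $\ell_w\ge\varrho^2/(2+\varrho)>1/10$. This gives part 2.

For part 4, note that $\langle u,u-w\rangle\le\frac32\chi^2$. For $\varrho>0$,
$$
\Big\langle\nabla\ell_w,\frac{u-w}{\varrho}\Big\rangle
=\frac\varrho\chi\Big(2-\frac{\langle u,u-w\rangle}{\chi^2}\Big)\ge\frac{\varrho}{4+2\varrho}.
$$
Thus $\|\nabla\ell_w\|<1/30$ implies $\varrho<1/7$, and so $h\le r_0/49<p_0/2$.

**Induction, parts 1 and 2.** Write $\theta=\theta_l$. By induction $|h_1-h_2|\le D_{l-1}$, and this difference vanishes for even $l$. The choice of $B_l$ and (2) give
$$
A-h_2\ge2p_l\ge\theta^{15}\ \text{ everywhere},\qquad A-h_2\le D_l\le\theta^{16}\ \text{ on }\operatorname{supp}\alpha. \tag{5}
$$
In particular $0\le h_2\le h\le A$.

Let $U_l=U_{l-1}+B_l+q$. Then $h\le A\le U_l$ and $U_l(0)\le D_l$. Where $\alpha=0$, we have $h=A\ge U_l-D_{l-1}-3r$. Where $\alpha>0$, we have $h\ge h_2\ge U_{l-1}-D_{l-1}\ge U_l-D_l$. This proves part 1.

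Suppose the last key is not hit. For even $l$ this gives $\alpha=0$, so $h=A\ge2p_l$. For odd $l$ it gives $h\ge h_2\ge2p_{l-1}=2p_l$. This proves part 2.

**Induction, part 3.** If $\|y/r-w\|<1/4$, then $h=h_2$ locally, and parts 3 and 4 follow by induction. Assume from now on that $\|y/r-w\|\ge1/4$. Then $\|\nabla q\|\le1=\|\nabla q_w\|$, and the Hessians of $q$ and $q_w$ are $O(\theta^{-9})$. The chain rule gives
$$
\|\nabla\alpha\|=O(\theta^{-9}),\quad\|\nabla^2\alpha\|=O(\theta^{-18}),\quad
\|\nabla\psi\|=O(\theta^{-7}),\quad\|\nabla^2\psi\|=O(\theta^{-14}).
$$
Since $\phi'\le0$ and $-3r\le q_w-q\le0$, we obtain
$$
\nabla_xA=\lambda\nabla h_1,\qquad
\lambda=1+\frac{\phi'(h_1/p_{l-1})\,(q_w-q)}{p_{l-1}}\in[1,\,1+O(\theta^{-6})].
$$
Moreover,
$$
\nabla_yA=(1-\psi)\nabla q+\psi\nabla q_w,\qquad \|\nabla^2A-\nabla^2h_1\|=O(\theta^{-5}).
$$
Differentiating (4),
$$
\nabla h=(1-\alpha)\nabla A+\alpha\nabla h_2-(A-h_2)\nabla\alpha .
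$$
By (5), its norm is at most $\theta_{l-1}^8+O(\theta^7)\le\theta^8$.

The Hessian of $h$ is $(1-\alpha)\nabla^2A+\alpha\nabla^2h_2$ plus terms of total norm at most
$$
2\|\nabla\alpha\|\,\|\nabla(A-h_2)\|+(A-h_2)\|\nabla^2\alpha\|=O(\theta^{-1}).
$$
So the Hessian bound increases by $O(1/\theta_l)$ at level $l$. Since $\sum_l1/\theta_l=O(1/\theta_0)$, part 3 follows.

**Induction, part 4.** Suppose $\|\nabla h\|<\gamma_l$. With $\tau=|\phi'(4\|y/r-w\|)|$, we have
$$
\nabla_xh=(1-\alpha)\lambda\nabla h_1+\alpha\nabla h_2,\qquad
\nabla_yh=(1-\alpha)\nabla_yA+\frac{4\tau(A-h_2)}r\nabla q_w .
$$
As $\|\nabla_yA\|\le1$, the second identity and (5) give $4\tau\theta^6\le2$. Lemma C.1 then yields $\min\{\alpha,1-\alpha\}\le\theta^{-9}$. Also $\|\lambda\nabla h_1-\nabla h_2\|\le3\theta^8$.

Suppose $\alpha\le\theta^{-9}$. Then
$$
\|\nabla h_1\|\le\|\lambda\nabla h_1\|<\gamma_l+3/\theta=\gamma_{l-1}.
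$$
By induction $h_1\le p_{l-1}$, so $\psi=1$ and $\nabla_yA=\nabla q_w$. It follows that $\|\nabla_yh\|\ge1-\alpha\ge1/2$, a contradiction.

Therefore $1-\alpha\le\theta^{-9}$. The same calculation gives $\|\nabla h_2\|<\gamma_{l-1}$. By induction and (5),
$$
h=h_2+(1-\alpha)(A-h_2)\le p_0/2+\theta_{l-1}^8+\theta^7\le p_0/2+\theta^8 .
$$
Finally, $p_0\le p_l$ and $\theta^8\le p_l/2$. ∎

Fix $\theta_0$ from now on, and let $h$ have level $2J$. It has $3M-2$ keys. Exactly $M$ of them have level $0$, and we call these $w^1,\dots,w^M$ in order. The last key comes after $w^M$.

Since $h(0)\le\theta_{2J}^{16}=\theta_0^{16}M$, Proposition A.1(a) holds. Parts 2 and 4 of the lemma show that **every point with $\|\nabla h\|\le1/50$ hits the last key.**

### B.3 The Stochastic Oracle

Give each key $w$ of level $0$ its own independent uniform *slots* $\kappa_1,\dots,\kappa_m\in[K]$. For a seed $\omega=(j,\kappa)$, put
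$$
\hat w(\omega)=mK\,w_j\,\mathbf 1\{\kappa=\kappa_j\}\,e_j . \tag{6}
$$
Then $\mathbb E_\omega\hat w=w$ and $\mathbb E_\omega\|\hat w\|^2=mK$. If $K=1$, then $\|\hat w\|=\sqrt m$ for every seed.

At level $0$, define
$$
\hat h(x;\omega)=r_0\Big(\chi(u)-\frac{2\langle\hat w(\omega),u\rangle}{\chi(u)}\Big),\qquad u=x/r_0 .
$$
At higher levels, define
$$
\hat A=\hat h_1+B_l+(1-\psi)q+\psi q_w,\qquad \hat h=(1-\alpha)\hat A+\alpha\hat h_2 .
$$
Here $\psi$ is still computed from the noiseless function $h_1$. Consequently $\mathbb E_\omega\hat h=h$.

**Lemma B.2.** Proposition A.1(b) holds.

*Proof.* Let $\|\cdot\|_*$ be the $L^2$ norm over seeds. For the claim about $K=1$, take the maximum over seeds instead. For $Z=\hat h-h$, set
$$
[Z]=\max_{i\in\{0,1,2\}}\ \sup_x\ \big\|\,\|\nabla^iZ(x;\cdot)\|\,\big\|_* .
$$
At level $0$, $Z=-2r_0\langle\hat w-w,u\rangle/\chi(u)$. Since $r_0$ is now an absolute constant, $[Z]=O(\sqrt{mK})$.

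At level $l$, $Z=(1-\alpha)Z_1+\alpha Z_2$. The product rule and the triangle inequality give
$$
[Z]\le(1+O(1/r_l))\max\{[Z_1],[Z_2]\}.
$$
Since $\sum_l1/r_l=O(1)$, we have $[Z]=O(\sqrt{mK})$ at every level. Together with $\|\nabla^2h\|\le2$, this proves the claim. ∎

The next lemma says that the keys are revealed in order.

**Lemma B.3.** For each $t\in[M]$ there is a $C^2$ function
$$
\hat h^{[t]}(x;\omega)=V(x;\omega)+\langle\hat w^t(\omega),W(x)\rangle,
$$
where $V$ and $W$ depend only on the keys before $w^t$ and their slots. It equals $\hat h$ on the open set of points that hit neither $w^t$ nor any later key.

*Proof.* We use induction on the level. At level $0$, take $\hat h$ itself.

Suppose $w^t$ belongs to $h_1$, as it always does at even levels. A point in the stated set hits neither the new key nor the last key of $h_1$. Thus $\alpha=0$, and $\psi=0$ by Lemma B.1(2). We may take
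$$
\hat h^{[t]}=\hat h_1^{[t]}+B_l+q .
$$

Otherwise the level is odd and $w^t$ belongs to $h_2$. Both $\alpha$ and $\hat A$ then depend only on earlier keys and slots. We may take
$$
\hat h^{[t]}=(1-\alpha)\hat A+\alpha\hat h_2^{[t]} . \qquad ∎
$$

### B.4 The Cost of One Key

**Lemma B.4.** Let $w$ and $\hat w$ be as in (6). Consider an oracle
$$
\mathcal O=\sum_\omega|\omega\rangle\langle\omega|\otimes R_{\omega,\hat w(\omega)},
$$
where $R$ is a fixed family of unitaries. Suppose an algorithm makes at most $m\sqrt K/240$ queries and then measures a point $u$. Then
$$
\Pr[\|u-w\|\le1/2]\le4\cdot2^{-m/10}.
$$

*Proof.* The variables $z_j=(w_j,\kappa_j)$ are independent. Regard the state of the algorithm as a vector-valued function $\Psi(z)$, with norm $\|\Psi\|_2^2=\mathbb E_z\|\Psi(z)\|^2$.

Let $\mathbb E_j$ average over $z_j$. We use the orthogonal decomposition
$$
\Psi=\sum_{I\subseteq[m]}\Psi_I,\qquad \Psi_I=\prod_{j\in I}(1-\mathbb E_j)\prod_{j\notin I}\mathbb E_j\,\Psi .
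$$
The component $\Psi_I$ depends only on $z_I$. Let $P_\nu$ project onto the components with $|I|\ge\nu$. Unitaries that do not depend on $z$ commute with $P_\nu$.

**High degrees grow slowly.** On the subspace where the seed is $(j,\kappa)$, the oracle depends only on $z_j$, so it preserves $I\setminus\{j\}$. A component with $|I|<\nu$ can therefore reach degree $\nu$ only if $|I|=\nu-1$ and $j\notin I$. Let $\Psi'$ be the sum of these components over all seed subspaces. Then $\|\Psi'\|_2\le\|P_{\nu-1}\Psi\|_2$.

Let $\mathcal O_0$ be the oracle with $\hat w=0$. We have $P_\nu\mathcal O_0\Psi'=0$. At seed $(j,\kappa)$, the two oracles differ only if $\kappa_j=\kappa$. This event has probability $1/K$ and is independent of that part of $\Psi'$. Hence $\|(\mathcal O-\mathcal O_0)\Psi'\|_2\le2\|\Psi'\|_2/\sqrt K$, and
$$
\|P_\nu\mathcal O\Psi\|_2\le\|P_\nu\Psi\|_2+\frac2{\sqrt K}\|P_{\nu-1}\Psi\|_2 .
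$$
The initial state has degree zero. By induction, after $i$ queries,
$$
\|P_\nu\Psi\|_2\le\binom i\nu\Big(\frac2{\sqrt K}\Big)^\nu\le\Big(\frac{2ei}{\nu\sqrt K}\Big)^\nu .
$$
For $\nu=\lceil m/20\rceil$ and $i\le m\sqrt K/240$, this is at most $2^{-m/20}$.

**Low degrees rarely succeed.** Let $\Pi$ project onto the outputs with $\|u-w\|\le1/2$, and let $|I|<\nu$, so that $|I|<m/20$. Conditioning on $z_I$ fixes $|I|$ signs of $w$. By Lemma C.2, a fixed $u$ then succeeds with probability at most $2^{|I|}e^{-3m/8}$. Thus
$$
\|\Pi\Psi_I\|_2^2\le e^{m/20-3m/8}\|\Psi_I\|_2^2 .
$$
There are at most $(20e)^{m/20}\le e^{m/5}$ such sets $I$. By Cauchy–Schwarz,
$$
\|\Pi(1-P_\nu)\Psi\|_2^2\le e^{m/5+m/20-3m/8}=e^{-m/8}.
$$
Combining the two parts gives $\|\Pi\Psi\|_2\le2^{-m/20}+e^{-m/16}\le2\cdot2^{-m/20}$. ∎

### B.5 The Cost of All Keys

We now prove Proposition A.1(c). Defer all measurements, and pad the algorithm to exactly $Mb$ queries. Divide these into $M$ consecutive blocks of length $b$. In the *truncated run*, the queries of block $t$ are answered using $\hat h^{[t]}$ in place of $\hat h$.

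Let $\Psi_i$ be the state of the truncated run just before query $i$, and suppose this query is in block $t$. Let $\Pi_i$ project onto the query points that hit $w^t$ or a later key. The norm $\|\cdot\|_2$ now averages over all keys and slots.

Condition on the keys before $w^t$ and their slots. By Lemma B.3, this fixes the oracles of all earlier blocks. The oracle of block $t$ has the form required by Lemma B.4, and it has been used at most $b-1\le m\sqrt K/240$ times. The state $\Psi_i$ is independent of all later keys. Lemmas B.4 and C.2 therefore give
$$
\|\Pi_i\Psi_i\|_2^2\le\beta:=4\cdot2^{-m/10}+3Me^{-3k/8}.
$$

The true and truncated oracles agree outside the range of $\Pi_i$. Replace the truncated queries by true queries one at a time, starting from the last. Replacing query $i$ changes the final state by at most $2\|\Pi_i\Psi_i\|_2$. The final states of the two runs are thus within distance $2Mb\sqrt\beta$.

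The output of the truncated run is independent of the last key, so it hits that key with probability at most $e^{-3k/8}$. For the true run it follows that
$$
\Pr[\text{the output hits the last key}]^{1/2}\le e^{-3k/16}+2Mb\sqrt\beta\le\frac12,
$$
provided $m\ge k\ge C_1\log(Mb)$ with $C_1$ large. By Section B.2, this proves (c).

For the exact oracle, put $\hat w=w$ and $b=1$. Lemma B.3 is unchanged. The state $\Psi_i$ is now independent of $w^t$ as well, so Lemma C.2 gives the same bound $\beta$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1.** There is a nonincreasing $C^2$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and satisfies $\min\{\phi,1-\phi\}\le|\phi'|^{3/2}$.

*Proof.* For $u\in[0,1]$, let $\phi(2-u)=10u^3-15u^4+6u^5$, so that $|\phi'(2-u)|=30u^2(1-u)^2$. For $u\le1/2$, we have $\phi(2-u)\le10u^3$ and $|\phi'(2-u)|^{3/2}\ge(7.5)^{3/2}u^3\ge10u^3$. The other half follows by symmetry. ∎

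**Lemma C.2.** If $w$ is uniform in $\{\pm k^{-1/2}\}^k$ and $u$ is fixed, then $\Pr[\|u-w\|\le1/2]\le e^{-3k/8}$.

*Proof.* The event implies $u\ne0$ and $\langle u/\|u\|,w\rangle\ge\sqrt3/2$. Apply Hoeffding's inequality. ∎

**Lemma C.3** (Nayak and Wu, 1999). Deciding with success probability $2/3$ whether an $n$-bit string has Hamming weight $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$ requires $\Omega(n)$ quantum queries.
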